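\documentclass[11pt, a4paper]{article}
\usepackage[a4paper, total={16cm, 25cm}]{geometry}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Q}{\widehat{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nul}{\nu_{\mathrm{large}}}
\newcommand{\nus}{\nu_{\mathrm{small}}}

\begin{document}

\begin{center}
\LARGE\textbf{Quantile Tracking Using a Scale-Free Generalized Exponentially Weighted Average Takes $\Theta(\log(1/\eps))$ Extra Bits}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Hammer, Yazidi and Rue track a quantile by a generalized Exponentially Weighted Average (EWA): each estimate is a convex combination of the previous estimate and the new observation. To compute the weights, their algorithm stores two more real numbers. We determine how far this extra memory can be reduced. We consider all time-invariant, possibly randomized, convex updates that commute with changes of location and scale and that store, besides the real-valued estimate, one of $k$ states.

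Every such estimator has long-run root mean squared error $\Omega(k^{-3})$ on some i.i.d.\ stream whose density is smooth and between $2/3$ and $2$ on an interval. The bound rises to $\Omega(1/k)$ if the shape of the distribution may react to past estimates while its quantile stays fixed. A counter with $k$ states attains $O(1/k)$ in both settings, for densities between $1/2$ and $2$ on an interval. On these streams, error $\eps$ therefore takes $\Theta(\log(1/\eps))$ extra bits. The cost is due to convexity: once negative weights are allowed, one extra bit gives arbitrarily small error on the same i.i.d.\ streams.
\end{abstract}

\section{Introduction}

We study the problem of following the $q$ quantile of a data stream $X_0,X_1,\ldots$ with as little memory as possible. Memory matters when a separate quantile is kept for each of very many streams, for example one for each network address \cite{frugal}.

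Incremental methods keep an estimate $\Q_n$ and adjust it after every observation. The classical ones move by a preset amount toward the observation \cite{robbins, frugal}, so the user must supply a step size in the units of the data. Hammer, Yazidi and Rue \cite{qewa} proposed to use instead the generalized EWA
\begin{align}
\label{eq:ewa}
\Q_{n+1} \leftarrow (1-b_n)\Q_n + b_nX_n, \qquad 0\le b_n\le 1.
\end{align}
Here the step is proportional to the residual, and the weights have no units. The convergence theorem in \cite{qewa} concerns weights computed from the true conditional expectations above and below $\Q_n$. The practical algorithm, QEWA, estimates these in two additional real registers. The ordinary EWA tracks an expectation with no additional memory, which raises a question: can a better choice of weights do the same for a quantile, perhaps with the help of a few bits?

We show that it cannot. Consider a time-invariant rule of the form \eqref{eq:ewa} that is \emph{scale-free}, meaning that it commutes with increasing affine maps of the data, and that has $k$ states besides $\Q_n$. For streams with a fixed quantile and with densities between $1/2$ and $2$ on an interval, we prove the following about the worst-case long-run error.
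\begin{itemize}
\item On i.i.d.\ streams it is $\Omega(k^{-3})$, whatever the weights and the transition probabilities.
\item It is $\Omega(1/k)$ if the shape of the distribution may react to the past. The same holds on i.i.d.\ streams if the states all communicate and the weights are scaled by a factor $\lambda\to0$, which is the limit taken in \cite{qewa}.
\item A saturating counter attains $O(1/k)$ on all these streams.
\item If $b_n$ may be negative, two states give arbitrarily small error on the i.i.d.\ streams.
\end{itemize}
The estimate itself is stored free of charge and with infinite precision. The $\Theta(\log(1/\eps))$ bits required for error $\eps$ are thus spent entirely on choosing the weights.

Section \ref{sec:rel} discusses earlier work. Section \ref{sec:lower} defines the estimators and states the lower bounds, and Section \ref{sec:alg} presents the two algorithms. The proofs are in the appendices.

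\section{Related Work}
\label{sec:rel}

Incremental quantile estimation begins with Robbins and Monro \cite{robbins}. Tierney \cite{tierney} adapts the step size through a running density estimate. The Frugal algorithms of Ma et al.\ \cite{frugal} use either a fixed unit step or a second register holding the step size. The DUMIQE of Yazidi and Hammer \cite{dumiqe} takes steps proportional to the estimate, and so depends on the choice of origin. Eq.\ \eqref{eq:ewa} with one constant weight for each sign of the residual is the stochastic gradient recursion for an expectile \cite{newey}, which in general differs from the quantile. QEWA \cite{qewa}, the work closest to this one, corrects for the difference with its two extra registers. We know of no earlier lower bound on the memory of a generalized EWA.

Space bounds for quantile summaries \cite{kll, cormode} concern the empirical quantiles of a worst-case sequence. They do not apply to the stochastic streams studied here.

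Hellman and Cover \cite{hellman} determined the limits of hypothesis testing by a time-invariant machine with $k$ states, and Leighton and Rivest \cite{leighton} those of estimating a probability. Berg et al.\ \cite{berg} survey the area, and Wu et al.\ \cite{wu} give recent bounds for mean estimation with a free clock. In these works the whole memory is finite. In our problem the machine also steers a real register, and the register determines the machine's next input. The register can hold unlimited information, and Theorem \ref{thm:signed} shows that counting states cannot alone give a lower bound.

Several of our tools have precedents. Changing the transition probabilities of a $k$-state chain by a small relative amount $\rho$ changes its stationary probabilities by a relative amount $O(k\rho)$ \cite{ocinneide}; see also \cite{solan, thiede}. Lemma \ref{lem:comp} is a statement of this kind for history-dependent perturbations and for an additive functional of the chain. Averaging over a parameter that acts monotonically is the idea of Wegner's estimate \cite{wegner}. Our first algorithm combines the saturating counter of finite-memory testing \cite{hellman} with the randomized increments of \cite{frugal}. Both algorithms are analyzed with perturbed Lyapunov functions \cite{kushner}.

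\section{Quantile Estimators Using a Generalized EWA with Finitely Many States}
\label{sec:lower}

Fix $q\in(0,1)$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $q$ and may change from line to line. We write $I(\cdot)$ for the indicator function.

A \emph{$k$-state EWA} keeps an estimate $\Q_n$ and a state $S_n\in\{1,\ldots,k\}$. The state $S_0$ is fixed, and $\Q_0$ is an initial observation from the stream. At step $n$, put $\sigma_n=+$ if $X_n>\Q_n$ and $\sigma_n=-$ otherwise. The pair $(b_n,S_{n+1})\in[0,1]\times\{1,\ldots,k\}$ is drawn, with fresh randomness, from a distribution that depends only on $(S_n,\sigma_n)$. Then Eq.\ \eqref{eq:ewa} is applied. The $2k$ distributions are arbitrary. For instance, the estimator may use weights of very different sizes, or freeze its estimate for very long periods.

We call a stream \emph{regular} if each observation is drawn from a density that lies between $1/2$ and $2$ on an interval, vanishes elsewhere, and has the same $q$ quantile $Q(q)$. The density may be chosen as a function of past observations, past estimates and private randomness. We measure performance by
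\begin{align*}
\Pi(\eps)&=\limsup_{n\to\infty}\frac1n\sum_{j<n}P\big(|\Q_j-Q(q)|>\eps\big), \\
\mathrm{RMSE}&=\limsup_{n\to\infty}\Big(\frac1n\sum_{j<n}E\big(\Q_j-Q(q)\big)^2\Big)^{1/2}\ \ge\ \eps\sqrt{\Pi(\eps)}.
\end{align*}

The lower bounds use a single family of mildly skewed distributions. For $0\le\kappa\le1/4$, let $F_\kappa$ be the distribution with quantile function
\begin{align}
\label{eq:family}
F_\kappa^{-1}(u)=(u-q)+\kappa(u-q)^2,\qquad 0<u<1.
\end{align}
Its density is smooth and between $2/3$ and $2$ on its support, and $Q(q)=0$.

\begin{theorem}
\label{thm:iid}
For any $k$-state EWA, let $\Pi_\kappa$ denote $\Pi$ on the i.i.d.\ stream with distribution $F_\kappa$. The average of $\Pi_\kappa(ck^{-3})$ over $\kappa\in[0,1/4]$ is at least $1/4$. In particular, $\mathrm{RMSE}\ge ck^{-3}/2$ for some $\kappa$.
\end{theorem}

\begin{theorem}
\label{thm:tight}
Consider any $k$-state EWA.
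\begin{enumerate}
\item[(a)] There is a regular stream, using only the distributions $F_\kappa$, on which $\Pi(c/k)\ge1/6$.
\item[(b)] Suppose that every state can be reached from every other, and multiply all weights by $\lambda$. There is a $\kappa\in\{0,1/4\}$ such that $\Pi_\kappa(c/k)\ge1/2$ for all sufficiently small $\lambda>0$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix \ref{app:lower}. The idea is as follows. While the estimate travels a short distance near the quantile, the machine behaves almost as if the signs were independent coin tosses. Its displacement is then close to $M+\kappa\Lambda$, where the distribution of $(\Lambda,M)$ depends on the starting state but not on $\kappa$. Since the weights are nonnegative, $\Lambda$ only grows. To keep the estimate at the quantile, $(\Lambda,M)$ must stay near a line of slope $-\kappa$. Only $k$ distributions are available, and they cannot serve all slopes.

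\textit{Remark 1:} By Theorem \ref{thm:iid} and dominated convergence, no sequence of EWAs with a bounded number of states has $\mathrm{RMSE}\to0$ on every i.i.d.\ stream $F_\kappa$. This holds even if the convergence is not required to be uniform in $\kappa$.

\subsection{Connection to Scale-Free Updates}
\label{sec:conn}

The requirement that the machine see only the sign of the residual follows from being scale-free. Take any time-invariant randomized rule that maps $(\Q_n,S_n,X_n)$ to $(\Q_{n+1},S_{n+1})$. Suppose that applying an increasing affine map to $\Q_n$ and $X_n$ applies the same map to $\Q_{n+1}$ and leaves the state alone, in distribution. Ties have probability zero, so we may choose the map that sends $\Q_n$ to $0$ and $X_n$ to $\pm1$. It follows that the joint distribution of $b_n=(\Q_{n+1}-\Q_n)/(X_n-\Q_n)$ and $S_{n+1}$ depends only on $(S_n,\sigma_n)$. If the rule is convex, it is therefore a $k$-state EWA.

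\section{Quantile Estimation Algorithms}
\label{sec:alg}

The \emph{counter EWA} has a parameter $\lambda$ and the following update rules.
\begin{itemize}
\item If $X_n>\Q_n$, then with probability $q$:
\begin{itemize}
\item if $S_n<k$, set $S_{n+1}\leftarrow S_n+1$;
\item if $S_n=k$, set $\Q_{n+1}\leftarrow(1-\lambda)\Q_n+\lambda X_n$.
\end{itemize}
\item If $X_n\le\Q_n$, then with probability $1-q$:
\begin{itemize}
\item if $S_n>1$, set $S_{n+1}\leftarrow S_n-1$;
\item if $S_n=1$, set $\Q_{n+1}\leftarrow(1-\lambda)\Q_n+\lambda X_n$.
\end{itemize}
\end{itemize}
Any quantity that is not assigned keeps its value. No conditional expectation is estimated.

\begin{theorem}
\label{thm:counter}
If $0<\lambda\le k^{-2}$, then on every regular stream the counter EWA satisfies
\begin{align*}
E\big(\Q_n-Q(q)\big)^2\le C\big(k^{-2}+e^{-c\lambda n}\big)\qquad\text{for all } n.
\end{align*}
\end{theorem}

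With $\lambda=k^{-2}$, error $O(1/k)$ is reached after $O(k^2\log k)$ observations. Theorems \ref{thm:iid} to \ref{thm:counter} give the memory cost.

\begin{corollary}
Let $k(\eps)$ be the least $k$ for which some $k$-state EWA has $\mathrm{RMSE}\le\eps$ on a given class of streams. As $\eps\to0$, for the class of i.i.d.\ regular streams,
\begin{align*}
\tfrac13\log_2(1/\eps)-O(1)\le\log_2k(\eps)\le\log_2(1/\eps)+O(1).
\end{align*}
For the class of all regular streams, $k(\eps)=\Theta(1/\eps)$.
\end{corollary}

The second algorithm gives up convexity. It takes the size of its step from the current residual and the direction from the previous one. Starting from $\zeta_0=q$ and an initial observation $\Q_0$, let
\begin{align}
\label{eq:signed}
\Q_{n+1}\leftarrow\Q_n+\lambda\zeta_n|X_n-\Q_n|,\qquad \zeta_{n+1}\leftarrow q-I(X_n\le\Q_n).
\end{align}
This is the update in Eq.\ \eqref{eq:ewa} with two states and weights in $[-\lambda,\lambda]$.

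\begin{theorem}
\label{thm:signed}
Let the stream be i.i.d.\ with distribution $F$. Assume that $F$ has finite variance and, in a neighborhood of $Q(q)$, a density bounded away from zero. For all sufficiently small $\lambda>0$, Eq.\ \eqref{eq:signed} gives
\begin{align*}
E\big(\Q_n-Q(q)\big)^2\le C\big(\lambda+e^{-c\lambda n}\big)\qquad\text{for all } n.
\end{align*}
Here $c$, $C$ and the threshold for $\lambda$ depend on $F$ and $q$. For regular i.i.d.\ streams they depend only on $q$.
\end{theorem}

Theorems \ref{thm:counter} and \ref{thm:signed} are proved in Appendix \ref{app:upper}.

\textit{Remark 2:} The lower bounds also need the rule to be scale-free. Adding to $\Q_n$ the residual clipped to $[-\lambda(1-q),\lambda q]$ is a convex update with no extra memory. On a regular stream its steps are at most $\lambda$ and have mean $\lambda(q-F_n(\Q_n))+O(\lambda^2)$, where $F_n$ is the distribution of $X_n$. Expanding the squared error gives $\mathrm{RMSE}=O(\sqrt\lambda)$.

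\section{Closing remarks}

For regular streams and error $\eps$, the two auxiliary registers of QEWA can be replaced by a counter of $\log_2(1/\eps)+O(1)$ bits. No time-invariant, scale-free convex update can save more than a constant number of these bits. Even on i.i.d.\ streams, asymptotically at least a third of them are needed, whereas a single bit is enough with negative weights.

We have not determined the exact order of the error for i.i.d.\ regular streams and unrestricted weights in $[0,1]$. It lies between $k^{-3}$ and $k^{-1}$. The lower bounds also do not cover rules that may consult the time index for free.

\appendix

\section{Proofs of Theorems \ref{thm:iid} and \ref{thm:tight}}
\label{app:lower}

We use the following consequence of theorems of Rogozin and Ball, in the form given by Rudelson and Vershynin \cite[Theorem 1.2]{rv}.

\begin{theorem}
\label{thm:rv}
Let $R_1,\ldots,R_n$ be independent real random variables with densities bounded by $K$, and let $b\in\mathbb R^n$ be nonzero. Then $\sum_jb_jR_j$ has a density bounded by $\sqrt2K/\|b\|_2$.
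\end{theorem}

\subsection{Notation}

Throughout this appendix, each observation is drawn from one of the distributions $F_\kappa$, where $\kappa$ may depend on the history. The history includes the private randomness already used by the stream. Put $q_*=\min(q,1-q)$. The support of every $F_\kappa$ contains $[-3q_*/4,3q_*/4]$ and lies in $[-q,5(1-q)/4]$. Hence $|X_n-\Q_n|\le5/4$.

Let $d_+=1-q$ and $d_-=-q$. The \emph{length} of step $n$ is $\ell_n=b_nd_{\sigma_n}^2/3$. With $A=4/q_*^2$,
\begin{align}
\label{eq:length}
0\le\ell_n\le b_n,\qquad |\Q_{n+1}-\Q_n|\le\tfrac54b_n\le A\ell_n.
\end{align}
Take $r=k$ for Theorem \ref{thm:iid} and $r=1$ for Theorem \ref{thm:tight}. For a small $\delta>0$, set
\begin{align*}
L=\frac{\delta^5}{kr},\qquad \eta=\frac{\delta^2L}{r},\qquad \eps=\delta^2\eta=\frac{\delta^9}{kr^2},\qquad W=(A+2)L.
\end{align*}
Then $kL^2/\eps=\delta$. The constants $C$ below do not depend on $\delta$, which we take sufficiently small in terms of $q$. Let $\varphi$ equal $1$ on $[-\eps,\eps]$, vanish outside $[-2\eps,2\eps]$, and be linear in between.

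Step $n$ is \emph{large} if $\ell_n>\eta$, and \emph{small} otherwise. Put $w_n=1$ for a large step and $w_n=\ell_n/L$ for a small one.

Fix $\beta\in(0,1)$, and let $N$ be an independent random time with $P(N=n)=(1-\beta)\beta^n$ for $n\ge0$. No constant will depend on $\beta$. The upper limit of the Abel means of a bounded sequence is at most that of its Ces\`aro means, so
\begin{align}
\label{eq:abel}
\Pi(\eps)\ge\limsup_{\beta\uparrow1}P(|\Q_N|>\eps).
\end{align}

\paragraph{Runs.} Condition on the history up to some time, relabel that time as $0$, and write $(S_0,\Q_0)=(s,x)$. Let
\begin{align*}
\Lambda_n=\sum_{j<n}\ell_j,\qquad M_n=\sum_{j<n}b_jd_{\sigma_j}/2.
\end{align*}
An \emph{ordinary run} with budget $t\in[0,L]$ ends after a step if the step is large, if the total length now exceeds $t$, or if an independent coin of probability $1-\beta$ comes up. A \emph{short run} also ends after step $n$ if a further coin of probability $w_n$ comes up. In either case, $\tau\ge1$ denotes the number of steps, including the last, and $E\tau\le1/(1-\beta)$. Unless stated otherwise, runs are ordinary and have budget $L$.

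\paragraph{The free process.} In the free process, whose expectation is written $E^0$, the machine is driven by independent signs with $P(\sigma_n=-)=q$. Its position is
\begin{align}
\label{eq:free}
Y_n=x+\sum_{j<n}b_jR_j,\qquad R_j=V_jd_{\sigma_j}+\kappa V_j^2d_{\sigma_j}^2,
\end{align}
where the $V_j$ are uniform on $(0,1)$ and independent of each other and of everything else. Note that $|b_jR_j|\le A\ell_j$. For a free run from $(s,x)$, define
\begin{align*}
g_s=E^0\tau,\qquad
\mu_s(\cdot)=\frac1{g_s}E^0\sum_{n<\tau}I\big((\Lambda_n,M_n)\in\cdot\big),\qquad
\Phi_\kappa(s,x)=\frac1{g_s}E^0\sum_{n<\tau}\varphi(Y_n).
\end{align*}
The number $g_s$ and the probability measure $\mu_s$ depend on neither $x$ nor $\kappa$. We write $(\Lambda,M)$ for the coordinates of the plane on which $\mu_s$ lives.

\subsection{Comparison with the free process}

A run may have arbitrarily many steps, so the actual and free signs need not be close in total variation. The next lemma avoids this difficulty by charging the error once per state.

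\begin{lemma}
\label{lem:comp}
For a run of either kind, with any budget $t\in[0,L]$ and with $|x|\le2W$, we have $|E\tau-E^0\tau|\le C\delta g_s$. If $\kappa$ is constant during the run, then also
\begin{align*}
\Big|E\sum_{n<\tau}\varphi(\Q_n)-E^0\sum_{n<\tau}\varphi(Y_n)\Big|\le C\delta g_s.
\end{align*}
\end{lemma}

\begin{proof}
Suppose first that $\kappa$ is constant.

\emph{Step 1: only the signs are perturbed.} For $n<\tau$, Eq.\ \eqref{eq:length} gives $|\Q_n|\le2W+AL$. Hence $p_n=F_\kappa(\Q_n)$ satisfies
\begin{align*}
|p_n-q|\le2|\Q_n|\le\rho:=2(2W+AL)\le CL.
\end{align*}
With $e_+=1$ and $e_-=0$, write $F_\kappa(X_n)=p_n+V_n(e_{\sigma_n}-p_n)$. Then $V_n$ is uniform and independent of the history and of $(\sigma_n,b_n,S_{n+1})$. Use Eq.\ \eqref{eq:free} to define $R_n$ and $Y_n$ for the actual process too. Since $R_n=F_\kappa^{-1}(q+V_n(e_{\sigma_n}-q))$ and $F_\kappa^{-1}$ is $3/2$-Lipschitz, $|X_n-\Q_n-R_n|\le4|\Q_n|$. Therefore
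\begin{align}
\label{eq:QY}
|\Q_n-Y_n|\le CL\sum_{j<n}b_j\le CL^2\qquad(n<\tau).
\end{align}

Let $\xi_n=(S_n,t-\Lambda_n,Y_n)$ for $n<\tau$. For $n\ge\tau$, let $\xi_n$ be a cemetery point at which all functions vanish. Given the history and $\sigma_n=\sigma$, the transition operator $P_\sigma$ of $\xi_n$ is the same in both processes. The free process is Markov with operator $P^0=qP_-+(1-q)P_+$. The actual process uses $P^0+(p_n-q)(P_--P_+)$.

For a bounded function $f\ge0$, let $v(\xi_0)=E^0\sum_{n<\tau}f(\xi_n)$, so that $v=f+P^0v$. Telescoping $v(\xi_n)$ along the actual run gives
\begin{align}
\label{eq:telescope}
\Big|E\sum_{n<\tau}f(\xi_n)-v(\xi_0)\Big|\le\rho\,E\sum_{n<\tau}|P_-v-P_+v|(\xi_n).
\end{align}

\emph{Step 2: excursions.} Start the free process at an arbitrary point $\xi_0=(s,t,y)$, and let $H=\min\{n\ge1:S_n=s\}$, possibly infinite. Define $g(s,t)=E^0\tau$ and $a(s,t)=E^0\min(H,\tau)\ge1$, viewed also as functions of $\xi_0$. Both are nondecreasing in $t$, and $g(s,t)\le g_s$. By monotonicity and the strong Markov property,
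\begin{align}
\label{eq:drop}
g(\xi_0)-g(\xi_H)\ge0,\qquad E^0[g(\xi_0)-g(\xi_H)]=a(\xi_0).
\end{align}
Put $U=\sum_{n<\min(H,\tau)}f(\xi_n)\ge0$ and $D=v(\xi_0)-v(\xi_H)$. Then $E^0U=E^0D$ and
\begin{align*}
(f+P_\sigma v-v)(\xi_0)=E^0[U-D\mid\sigma_0=\sigma].
\end{align*}
Each sign has probability at least $q_*$, so
\begin{align}
\label{eq:gradient}
|P_-v-P_+v|(\xi_0)\le q_*^{-1}E^0|U-D|\le2q_*^{-1}E^0|D|.
\end{align}

\emph{Step 3: one charge per state.} Let $T=E\sum_{n<\tau}a(\xi_n)$ for the actual run. It is finite because $a\le1/(1-\beta)$. Fix a state $z$, and let $f$ equal $a$ at points with state $z$ and $0$ elsewhere. Then $v=E^0(\tau-H_z)^+$, where $H_z=\min\{n\ge0:S_n=z\}$. Both $v$ and $g-v=E^0\min(\tau,H_z)$ are nonnegative, independent of $y$ and nondecreasing in $t$. Hence $0\le D\le g(\xi_0)-g(\xi_H)$, and $E^0|D|\le a$ by Eq.\ \eqref{eq:drop}.

Apply Eqs.\ \eqref{eq:telescope} and \eqref{eq:gradient} and sum over $z$. This gives $T\le kg_s+2k\rho T/q_*$. Since $k\rho\le C\delta^5$, we obtain
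\begin{align}
\label{eq:T}
E\tau\le T\le2kg_s.
\end{align}

\emph{Step 4: the function $\varphi$.} Now let $f(s,t,y)=\varphi(y)$. Again $v$ and $g-v$ are nonnegative and nondecreasing in $t$. Moreover, $v(s,t,\cdot)$ has Lipschitz constant at most $g(s,t)/\eps$. Thus
\begin{align*}
E^0|D|\le a(s,t)+A\eps^{-1}g(s,t)\,E^0[\Lambda_HI(H<\tau)].
\end{align*}
To bound the last term, let $h_1,h_2,\ldots$ be the i.i.d.\ lengths of successive free excursions from $s$. An excursion is given length $\infty$ if it never returns, contains a large step, or is ended by a coin. Let $n_*$ be the first $j$ with $h_1+\cdots+h_j>t$. It has finite mean. The run consists of $n_*$ excursions, the last one incomplete, so $g(s,t)\le a(s,t)E^0n_*$. By Wald's identity,
\begin{align*}
E^0n_*\cdot E^0[\Lambda_HI(H<\tau)]=E^0\sum_{j\le n_*}h_jI(h_j\le t)\le2t.
\end{align*}
Hence $E^0|D|\le(1+2AL/\eps)a$. By Eqs.\ \eqref{eq:telescope}, \eqref{eq:gradient} and \eqref{eq:T}, the actual and free expectations of $\sum_{n<\tau}\varphi(Y_n)$ differ by at most $CkL^2g_s/\eps=C\delta g_s$. By Eqs.\ \eqref{eq:QY} and \eqref{eq:T}, replacing $Y_n$ by $\Q_n$ in the actual run costs at most another $C\delta g_s$.

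For the claim about $\tau$, take $f=1$, so that $v=g$ and $E^0|D|=a$. This argument and Step 3 involve only the state and the budget, and use only $|p_n-q|\le\rho$. They remain valid when $\kappa$ varies.
\end{proof}

\subsection{Covering time by runs}

Define a measure on pairs $(s,x)$ by
\begin{align*}
\nu(\cdot)=(1-\beta)\sum_{m\ge0}\beta^{m+1}E\Big[w_m\,g_{S_{m+1}}\,I\big(|\Q_{m+1}|\le2W\big)\,I\big((S_{m+1},\Q_{m+1})\in\cdot\big)\Big].
\end{align*}
Split it as $\nul+\nus$ according to the type of step $m$. We write $|\nu|$ for total mass and $|J|$ for the length of an interval.

\begin{lemma}
\label{lem:cover}
\begin{enumerate}
\item[(a)] Both $|\nul|$ and $|\nus|$ are at most $1+C\delta$, and $P(|\Q_N|\le\eps)\le|\nu|+C\delta$. On the i.i.d.\ stream $F_\kappa$,
\begin{align*}
P(|\Q_N|\le\eps)\le\int\Phi_\kappa\,d\nu+C\delta.
\end{align*}
\item[(b)] For every closed interval $J$ and every set $\mathcal A$ of states,
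\begin{align*}
\int_{s\in\mathcal A}\big(\mu_s(\Lambda\in J)-C\delta\big)\,d\nus\le\frac{|J|+\eta}{L}.
\end{align*}
\item[(c)] For every $\kappa$, $\int\Phi_\kappa\,d\nul\le C\delta$.
\item[(d)] For all $\kappa,s,x$, $\ \Phi_\kappa(s,x)\le\mu_s\big(|x+M+\kappa\Lambda|\le\eta\big)+C\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $m<n$, let $\Lambda_{m,n}=\sum_{m<j<n}\ell_j$. Let $G_{m,n}$ be the event that all steps in this sum are small and $\Lambda_{m,n}\le L$. For fixed $n$, every trajectory has three properties.
\begin{enumerate}
\item[(i)] At most one large step $m<n$ satisfies $G_{m,n}$.
\item[(ii)] The sum of $w_m$ over small steps $m<n$ with $\Lambda_{m,n}\in J$ is at most $(|J|+\eta)/L$. Indeed, the intervals $[\Lambda_{m,n},\Lambda_{m,n}+\ell_m)$ are disjoint.
\item[(iii)] If $\sum_{j<n}\ell_j>L$, then $\sum_{m<n}w_mI(G_{m,n})\ge1$. Indeed, for the least $m$ satisfying $G_{m,n}$, either step $m$ is large, or steps $m,\ldots,n-1$ are all small and have total length above $L$.
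\end{enumerate}
If $f\ge0$, and $Z_m\ge0$ is determined once step $m$ is complete, summing over the values of $N$ gives
\begin{align}
\label{eq:cover}
E\sum_{m<N}Z_mI(G_{m,N})f(\Lambda_{m,N},\Q_N)
=(1-\beta)\sum_{m\ge0}\beta^{m+1}E\Big[Z_m\sum_{j<\tau}f(\Lambda_j,\Q_{m+1+j})\Big].
\end{align}
On the right, $\tau$ and $\Lambda_j$ refer to the run starting at time $m+1$. We take $Z_m=w_mI(|\Q_{m+1}|\le2W)$, restricted when needed to large steps, to small steps, or to $S_{m+1}\in\mathcal A$.

(a) Take $f=1$. Lemma \ref{lem:comp} and properties (i) and (ii) give $(1-C\delta)|\nul|\le1$ and $(1-C\delta)|\nus|\le1+\eta/L$.

Next suppose that $|\Q_N|\le\eps$. If $\sum_{j<N}\ell_j\le L$, then $|\Q_0|\le W$, an event of probability at most $4W\le C\delta$. Otherwise (iii) applies, and $G_{m,N}$ implies $|\Q_{m+1}|\le W$. So $P(|\Q_N|\le\eps)$ is at most $C\delta$ plus the left side of Eq.\ \eqref{eq:cover} with $f(\Lambda,y)=\varphi(y)$. Lemma \ref{lem:comp} now gives both claims, the first by using $\varphi\le1$.

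(b) The number of $n<\tau$ with $\Lambda_n\le t$ is the duration of the run with budget $t$. Apply Lemma \ref{lem:comp} at the right endpoint of $J\cap[0,L]$, and at budgets increasing to its left endpoint when that endpoint is positive. Subtracting gives
\begin{align*}
E\sum_{n<\tau}I(\Lambda_n\in J)\ge g_s\big(\mu_s(\Lambda\in J)-C\delta\big).
\end{align*}
Now use Eq.\ \eqref{eq:cover} and property (ii).

(c) The function $\Phi_\kappa(s,\cdot)$ vanishes outside $[-W,W]$. Its integral is $\int\varphi=3\eps$, because the free process is translation invariant.

Condition on the history before a large step $m$ and on $(\sigma_m,b_m,S_{m+1})$. The observation $X_m$ then follows its distribution restricted to one side of $\Q_m$. Thus $\Q_{m+1}$ has a density on an interval $K$, and the values of this density on $K$ differ by a factor of at most $3$.

Suppose that $K$ meets $[-W,W]$. If $\sigma_m=+$, then $\Q_m\le W$, so $X_m$ ranges over an interval containing $[W,3q_*/4]$. The other sign is symmetric. Since $b_m>\eta$ and $W\le q_*/4$, we get $|K|\ge\eta q_*/2$, and so
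\begin{align*}
|K\cap[-2W,2W]|\ge\min(|K|,W)\ge\eta q_*/2.
\end{align*}
The density is therefore at most $6P(|\Q_{m+1}|\le2W)/(\eta q_*)$. Still conditionally, it follows that
\begin{align*}
E\,\Phi_\kappa(S_{m+1},\Q_{m+1})\le\frac{18\eps}{\eta q_*}P(|\Q_{m+1}|\le2W).
\end{align*}
This is also true if $K$ misses $[-W,W]$. Hence $\int\Phi_\kappa\,d\nul\le C\delta^2|\nul|$.

(d) In the free process, condition on all signs, weights, states and coins, and fix $n<\tau$. The $R_j$ remain independent. They are bounded, their densities are at most $2/q_*$, and $Y_n$ has mean $x+M_n+\kappa\Lambda_n$. Let $b=(b_0,\ldots,b_{n-1})$.

If $\|b\|_2\ge\delta\eta$, Theorem \ref{thm:rv} gives $P(|Y_n|\le2\eps)\le C\eps/(\delta\eta)=C\delta$. If $\|b\|_2<\delta\eta$ and the mean exceeds $\eta$ in absolute value, Chebyshev's inequality gives $P(|Y_n|\le2\eps)\le C\delta^2$. Sum over $n<\tau$ and take expectations.
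\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:iid}]
Here $r=k$ and $\eps=\delta^9k^{-3}$. Say that a state $s$ \emph{fits} $\kappa\in[0,1/4]$ if some strip $\{|x+M+\kappa\Lambda|\le\eta\}$ has $\mu_s$-measure above $2/3$. Let $B_s$ be the convex hull of the values that $s$ fits. Let $J_s$ be a shortest closed interval with $\mu_s(\Lambda\in J_s)\ge1/3$, which exists by compactness. Neither $B_s$ nor $J_s$ depends on the stream.

If $s$ fits two distinct values $\kappa$ and $\kappa'$, the two strips intersect in a set of measure above $1/3$. On this set, $\Lambda$ is confined to an interval of length $4\eta/|\kappa-\kappa'|$. Consequently
\begin{align}
\label{eq:product}
|B_s|\,|J_s|\le4\eta.
\end{align}

Consider the i.i.d.\ stream $F_\kappa$. By Lemma \ref{lem:cover}(b), the $\nus$-mass of state $s$ is at most $4(|J_s|+\eta)/L$. By (d), $\Phi_\kappa(s,x)\le2/3+C\delta$ whenever $\kappa\notin B_s$. Together with (a) and (c), this gives
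\begin{align*}
P(|\Q_N|\le\eps)\le\frac23+C\delta+\frac4L\sum_{s=1}^kI(\kappa\in B_s)\big(|J_s|+\eta\big).
\end{align*}
By Eq.\ \eqref{eq:product}, the average of the last term over $\kappa\in[0,1/4]$ is at most $68k\eta/L=68\delta^2$. For small $\delta$, the average of $P(|\Q_N|>\eps)$ is thus at least $1/4$, for every $\beta$. Let $\beta\uparrow1$ along a sequence, and apply the reverse Fatou lemma and Eq.\ \eqref{eq:abel}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tight}]
Here $r=1$ and $\eps=\delta^9/k$.

(a) The stream first draws $\kappa$ uniformly from $[0,1/4]$. After step $m$, it redraws $\kappa$ independently with probability $w_m$, which it can compute from $X_m$, $\Q_m$ and $\Q_{m+1}$. This is a regular stream, and it does not depend on $\beta$.

Let $\overline\Phi$ be the average of $\Phi_\kappa$ over $\kappa$. A point with $\Lambda>\delta L$ lies in the strip of Lemma \ref{lem:cover}(d) for at most a fraction $8\eta/(\delta L)=8\delta$ of the values $\kappa$. Hence $\overline\Phi(s,x)\le\mu_s(\Lambda\le\delta L)+C\delta$. Lemma \ref{lem:cover}(b) with $J=[0,\delta L]$, together with (a) and (c), gives $\int\overline\Phi\,d\nu\le C\delta$.

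Start a short run after each redraw, using the stream's redraw coins as the further coins of the run. These runs are disjoint in time, and each has a constant, freshly drawn $\kappa$. In the free process, given the signs and weights and given that the ordinary run is alive at time $n$, the short run is alive with probability
\begin{align*}
\prod_{j<n}(1-\ell_j/L)\ge4^{-\Lambda_n/L}\ge\tfrac14,
\end{align*}
since $\ell_j/L\le1/2$. Summing over redraw times as in Eq.\ \eqref{eq:cover}, and applying Lemma \ref{lem:comp} to the short runs, we get
\begin{align*}
P(|\Q_N|>\eps)\ge E[1-\varphi(\Q_N)]\ge\int\Big(\tfrac14(1-\overline\Phi)-C\delta\Big)d\nu\ge\tfrac14P(|\Q_N|\le\eps)-C\delta.
\end{align*}
The last inequality uses Lemma \ref{lem:cover}(a). Thus $P(|\Q_N|>\eps)\ge1/5-C\delta\ge1/6$, and Eq.\ \eqref{eq:abel} applies.

(b) If all weights vanish almost surely, then $\Q_n=\Q_0$ and the claim is immediate. Otherwise, let $\lambda\bar\ell>0$ and $\lambda\bar m$ be the stationary mean increments of $\Lambda_n$ and $M_n$ in the free process. Choose $\kappa\in\{0,1/4\}$ with $|\bar m/\bar\ell+\kappa|\ge1/8$. For $\lambda\le\eta$ there are no large steps.

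First omit the coin of probability $1-\beta$, and use the same signs, states and unscaled weights for all $\lambda$. By the strong law for irreducible finite chains, almost surely as $\lambda\to0$,
\begin{align*}
\lambda\tau\to L/\bar\ell,\qquad\max_{n<\tau}\big(|\Lambda_n-\lambda n\bar\ell|+|M_n-\lambda n\bar m|\big)\to0.
\end{align*}
Hence $\lambda$ times the number of $n<\tau$ with $|x+M_n+\kappa\Lambda_n|\le\eta$ is at most $16\eta/\bar\ell+o(1)$, uniformly in $x$.

There is a $c'>0$, depending on the machine, such that every block of $k$ steps adds at least $c'\lambda$ to $\Lambda$ with conditional probability at least $c'$. So $\lambda\tau$ is bounded in $L^2$, and we may take expectations. For all small $\lambda$, every such strip therefore has $\mu_s$-measure at most $17\eta/L=17\delta^2$.

For fixed $\lambda$, restoring the coin changes $\mu_s$ by $o(1)$ in total variation as $\beta\uparrow1$. Lemma \ref{lem:cover}(a), (c) and (d) then give $P(|\Q_N|\le\eps)\le C\delta\le1/2$ for $\beta$ near $1$. Eq.\ \eqref{eq:abel} completes the proof.
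\end{proof}

\section{Proofs of Theorems \ref{thm:counter} and \ref{thm:signed}}
\label{app:upper}

We translate the data so that $Q(q)=0$, and write $E_n$ for expectation given the history before step $n$.

\begin{proof}[Proof of Theorem \ref{thm:counter}]
All observations and estimates lie in $[-2q,2(1-q)]$. Put $\gamma_0=q/4$ and $\gamma_j=\gamma_0+(2-\gamma_0)j/k$ for $1\le j\le k$. Define
\begin{align*}
Z_n=\Q_n-\lambda\sum_{j=S_n}^{k-1}\gamma_j.
\end{align*}
Then $Z_n\le\Q_n\le Z_n+2k\lambda$ and $|Z_{n+1}-Z_n|\le2\lambda$.

Suppose that $Z_n>0$, and let $p$ be the conditional probability that $X_n\le\Q_n$. We have $p-q\ge\Q_n/2$. This follows from the density bound if $\Q_n$ is in the current support, and from $\Q_n\le2(1-q)$ otherwise. Given $X_n\le\Q_n$, the variable $\Q_n-X_n$ has density at most $2/q$, so its mean is at least $q/4=\gamma_0$.

It follows that the upward rule, when executed, increases $Z_n$ by at most $\lambda\gamma_{S_n}$. The downward rule decreases it by at least $\lambda\gamma_{S_n-1}$ on average. Both statements include the end states. Thus
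\begin{align*}
E_n[Z_{n+1}-Z_n]&\le\lambda\big(q(1-p)\gamma_{S_n}-(1-q)p\gamma_{S_n-1}\big)\\
&\le\lambda\big((q-p)\gamma_{S_n-1}+2/k\big)\le\lambda\big(-\gamma_0Z_n/2+2/k\big).
\end{align*}
For all real $z$ and $\Delta$, we have $((z+\Delta)^+)^2\le(z^+)^2+2z^+\Delta+\Delta^2$. Whatever the sign of $Z_n$, we obtain
\begin{align*}
E_n(Z_{n+1}^+)^2\le(1-\lambda\gamma_0)(Z_n^+)^2+\frac{4\lambda}{k}Z_n^++4\lambda^2
\le\Big(1-\frac{\lambda\gamma_0}{2}\Big)(Z_n^+)^2+\frac{8\lambda}{\gamma_0k^2}+4\lambda^2.
\end{align*}
Iterating, and using $\lambda\le k^{-2}$ and $\Q_n^+\le Z_n^++2/k$, gives $E(\Q_n^+)^2\le C(k^{-2}+e^{-c\lambda n})$. For the negative part, reflect the data, reverse the counter and exchange $q$ with $1-q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:signed}]
Constants may now depend on $F$. Let $h(x)=E|X-x|$, where $X\sim F$. This function is $1$-Lipschitz, and the assumptions give
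\begin{align*}
h(x)\ge c(1+|x|),\qquad E(X-x)^2\le C(1+x^2),\qquad x\big(F(x)-q\big)\ge\frac{cx^2}{1+|x|}.
\end{align*}
For regular streams, these constants depend only on $q$. Put $Z_n=\Q_n+\lambda\zeta_nh(\Q_n)$. Then
\begin{align*}
Z_{n+1}-Z_n=\lambda\zeta_n\big(|X_n-\Q_n|-h(\Q_n)\big)+\lambda\zeta_{n+1}h(\Q_n)+\lambda\zeta_{n+1}\big(h(\Q_{n+1})-h(\Q_n)\big).
\end{align*}
The first term has conditional mean zero, and the second has conditional mean $-\lambda(F(\Q_n)-q)h(\Q_n)$. The third is at most $\lambda^2|X_n-\Q_n|$ in absolute value. Also, $E_n(Z_{n+1}-Z_n)^2\le C\lambda^2(1+\Q_n^2)$ and $|Z_n-\Q_n|\le C\lambda(1+|\Q_n|)$. Therefore, for small $\lambda$,
\begin{align*}
E_nZ_{n+1}^2\le Z_n^2-c\lambda\Q_n^2+C\lambda^2(1+\Q_n^2)\le(1-c\lambda)Z_n^2+C\lambda^2.
\end{align*}
The claim follows by iteration, since $EZ_0^2\le C$ and $\Q_n^2\le C(Z_n^2+\lambda^2)$.
\end{proof}

\end{document}
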